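# A minimax proof of the optimality conditions for robust stochastic dominance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the optimality conditions of Dentcheva and Ruszczyński for convex problems with a robust second order dominance constraint. The setting is theirs: the constraint is imposed on a compact interval, the probability measures form a convex, closed and bounded set of densities, and necessity requires a Slater-type condition. Two applications of the minimax lemma produce all multipliers, and their properties are the equality cases of one chain of inequalities. No subdifferential chain rule, subdifferentiation of integrals, measurable selection theorem, or separability assumption is used. For differentiable nonconvex outcomes, the necessary conditions follow by linearization, under the differential form of the constraint qualification.

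**Keywords** Stochastic dominance constraints · Robust preferences · Minimax theorem · Semi-infinite optimization

**Mathematics Subject Classification (2020)** 90C15 · 90C34 · 90C46 · 60E15

## 1 Introduction

A random variable $X$ *dominates robustly* a benchmark $Y$ in the second order, over a set $\mathcal Q$ of probability measures, if

$$\mathbb E_P[(\eta-X)_+]\le \mathbb E_P[(\eta-Y)_+]\qquad \forall\,\eta\in\mathbb R,\ \forall\,P\in\mathcal Q. \tag{1}$$

When $\mathcal Q$ is a singleton, this is the usual second order dominance, whose use as a constraint originates in [4,5]. Dentcheva and Ruszczyński introduced the robust relation in [7]. Their main result [7, Thm. 1] characterizes the solutions of a convex problem in which (1) is required for $\eta\in[a,b]$. The multipliers of the constraint are a measure on $[a,b]$ and, for each $\eta$, a worst-case probability measure and a random slope of the shortfall function.

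The proof in [7] obtains the measure on $[a,b]$ from a multiplier theorem in Banach spaces [1] and then calculates the subdifferential of the Lagrangian. Most of the work is in this calculation. It needs a chain rule for risk functionals [16], a separate argument removing a closure from the resulting formula, and a theorem of Levin [12], of the type going back to Strassen [17], on subdifferentiation under the integral sign. The last step appeals to the separability of $\mathcal L_p$, which does not hold on every probability space. The nonconvex result [7, Thm. 3] relies in addition on the theory of [6].

We know of no other proof of the main result, although its tools have been revisited. The paper [8] simplifies the proof of the chain rule. It also derives Strassen's theorem in separable spaces, using vector measures and measurable selections. Integral functionals on nonseparable spaces are treated in [10] by means of new selection theorems.

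In this paper we show that the subdifferential of the Lagrangian is not needed. Once the measure on $[a,b]$ is fixed, the integrated constraint is a maximum of affine functionals, indexed by a compact convex set of pairs of scalar functions. The minimax lemma picks one pair, which supplies the remaining multipliers of the constraint. They are measurable because the pair consists of measurable functions. We prove both directions of [7, Thm. 1] in Sect. 4 and deduce [7, Thm. 3] in Sect. 5.

The ingredients are classical, and our contribution is their arrangement. The minimax lemma is due to Kneser [11] and Fan [9]; a related minimax approach to Strassen-type representations appears in [3]. Writing a shortfall as a maximum of affine functions underlies the cut generation methods for dominance constraints [15]. Our Lemma 1 is an elementary instance of the interchange of maximization and integration (cf. [14, Thm. 14.60]). We prove both lemmas in full.

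We use the following notation. The probability space $(\Omega,\mathcal F,P_0)$ is arbitrary, $p\in[1,\infty)$, and $1/p+1/q=1$. We abbreviate $\mathcal L_p(\Omega,\mathcal F,P_0)$ to $\mathcal L_p$ and order this space almost surely. A measure $S$ with density in $\mathcal L_q$ is identified with that density, and $\langle S,X\rangle=\int X\,dS$. The set of finite nonnegative Borel measures on $[a,b]$ is denoted by $\mathcal M_+([a,b])$.

## 2 Robust stochastic dominance

Fix $Y\in\mathcal L_p$ and a nonempty, convex, closed and bounded set $\mathcal Q\subset\mathcal L_q$ of probability measures. Let $B=\sup_{P\in\mathcal Q}\|P\|_q$. Following [7], for $V,X\in\mathcal L_p$ we put

$$\sigma(V)=\sup_{P\in\mathcal Q}\mathbb E_P[V],\qquad \Psi_\eta(X)=(\eta-X)_+-(\eta-Y)_+,$$

$$\rho_\eta(X)=\sigma(\Psi_\eta(X)),\qquad \mathcal A_\eta(X)=\partial\sigma(\Psi_\eta(X)).$$

Our theorems involve $\mathcal Q$ only through $\sigma$. We may therefore replace $\mathcal Q$ by its weak\* closure, which consists of probability measures and gives the same $\sigma$. For $p>1$ this changes nothing. Thus $\mathcal Q$ is weakly\* compact, and

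$$\mathcal A_\eta(X)=\{P\in\mathcal Q:\ \mathbb E_P[\Psi_\eta(X)]=\rho_\eta(X)\}\neq\emptyset. \tag{2}$$

Indeed, the subgradients of the sublinear functional $\sigma$ at a point are its continuous linear minorants that agree with it there. By separation, these minorants belong to $\mathcal Q$.

The function $x\mapsto(\eta-x)_+$ is convex, nonincreasing and 1-Lipschitz. Hence $\rho_\eta$ is convex, nonincreasing and $B$-Lipschitz on $\mathcal L_p$. As a function of $\eta$, each realization of $\Psi_\eta(X)$ has slopes in $\{-1,0,1\}$. Consequently,

$$\eta\mapsto\mathbb E_P[\Psi_\eta(X)]\quad(P\in\mathcal Q)\qquad\text{and}\qquad\eta\mapsto\rho_\eta(X)\qquad\text{are 1-Lipschitz.} \tag{3}$$

We denote the subdifferential of $x\mapsto(\eta-x)_+$ at $X(\omega)$ by

$$D_\eta(X,\omega)=\begin{cases}\{-1\}&\text{if }X(\omega)<\eta,\\ [-1,0]&\text{if }X(\omega)=\eta,\\ \{0\}&\text{if }X(\omega)>\eta.\end{cases}$$

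Let $\nu\in\mathcal M_+([a,b])$, and let $\mu=\nu\otimes P_0$ be the product measure on $[a,b]\times\Omega$. We define

$$K_\nu=\big\{(\pi,r)\in\mathcal L_q(\mu)^2:\ 0\le r\le\pi,\ \ \pi(\eta,\cdot)\in\mathcal Q\ \text{ for $\nu$-almost all }\eta\big\},$$

$$\ell(X;\pi,r)=\int\big[r\,(\eta-X)-\pi\,(\eta-Y)_+\big]\,d\mu .$$

For $(\pi,r)\in K_\nu$, the functional $\ell$ is affine and nonincreasing in $X$. For fixed $X$, it is linear and weakly\* continuous in $(\pi,r)$. Since $rs\le\pi s_+$ for all real $s$, every $(\pi,r)\in K_\nu$ satisfies

$$\ell(X;\pi,r)\ \le\ \int\pi\,\Psi_\eta(X)\,d\mu\ \le\ \int_{[a,b]}\rho_\eta(X)\,\nu(d\eta). \tag{4}$$

**Lemma 1** *The set $K_\nu$ is nonempty, convex and weakly\* compact, and for every $X\in\mathcal L_p$*

$$\max_{(\pi,r)\in K_\nu}\ell(X;\pi,r)=\int_{[a,b]}\rho_\eta(X)\,\nu(d\eta).$$

*Proof* The set $K_\nu$ inherits convexity and boundedness from $\mathcal Q$. The set $\mathcal Q$ is weakly compact in $\mathcal L_1$, because $\mathcal L_\infty\subset\mathcal L_p$, and so it is closed in $\mathcal L_1$. If $\pi_n\to\pi$ in $\mathcal L_1(\mu)$, then by Fubini's theorem a subsequence satisfies $\pi_n(\eta,\cdot)\to\pi(\eta,\cdot)$ in $\mathcal L_1$ for $\nu$-almost all $\eta$. Thus $K_\nu$ is closed in $\mathcal L_1(\mu)^2$ and, being convex, weakly closed there. As $\mathcal L_\infty(\mu)\subset\mathcal L_p(\mu)$, it is weakly\* closed in $\mathcal L_q(\mu)^2$. The Banach–Alaoglu theorem gives compactness.

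Partition $[a,b]$ into finitely many intervals $I_j$ of length at most $\varepsilon$, and choose $\eta_j\in I_j$ and $P_j\in\mathcal A_{\eta_j}(X)$. Set $\pi(\eta,\cdot)=dP_j/dP_0$ for $\eta\in I_j$, and $r=\pi\mathbb 1_{\{X<\eta\}}$. This pair belongs to $K_\nu$ and makes the first inequality in (4) an equality. By (3), the gap in the second is at most $2\varepsilon\,\nu([a,b])$. Since $\varepsilon>0$ is arbitrary, the formula follows. □

## 3 The optimization problem

Let $Z_0$ be a convex subset of a Banach space $\mathcal Z$, let $G,H:\mathcal Z\to\mathcal L_p$, and let $\varphi:\mathcal L_p\to\mathbb R$ be convex and nonincreasing. The problem studied in [7] is

$$\begin{aligned}&\text{minimize}&&\varphi(H(z))\\ &\text{subject to}&&\rho_\eta(G(z))\le0,\quad\eta\in[a,b],\\ &&&z\in Z_0.\end{aligned} \tag{5}$$

We recall a textbook fact (see [13]). A convex functional $\psi:\mathcal L_p\to\mathbb R$ which is bounded above on some ball is locally Lipschitz. Its subdifferentials are nonempty, convex and weakly\* compact, and

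$$\lim_{t\downarrow0}\frac{\psi(V+tU)-\psi(V)}{t}=\max_{S\in\partial\psi(V)}\langle S,U\rangle. \tag{6}$$

This applies to $\varphi$, as is known from [16, Prop. 3.1]. Otherwise we could find $V_n$ with $\|V_n\|_p\le2^{-n}$ and $\varphi(V_n)\ge n$, and monotonicity would give $\varphi(-\sum_k|V_k|)\ge n$ for all $n$. Moreover, every $S\in\partial\varphi(V)$ is nonpositive, since $\langle S,U\rangle\le\varphi(V+U)-\varphi(V)\le0$ for $U\ge0$.

All multipliers will come from the following case of the Kneser–Fan theorem [9,11]. We include the standard separation proof (cf. [2]).

**Lemma 2** *Let $K$ be a nonempty compact convex subset of a topological vector space. Let $f:Z_0\times K\to\mathbb R$ be convex in the first argument, and affine and continuous in the second. If $\max_{k\in K}f(z,k)\ge0$ for every $z\in Z_0$, then some $\hat k\in K$ satisfies $f(z,\hat k)\ge0$ for all $z\in Z_0$.*

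*Proof* Suppose not. By compactness, finitely many of the closed sets $\{k:f(z,k)\ge0\}$, say those for $z_1,\dots,z_n$, have empty intersection. The compact convex set $\{(f(z_i,k))_{i=1}^n:k\in K\}$ is then disjoint from $\mathbb R^n_+$. Strict separation yields weights $t_i\ge0$ with sum 1 such that $\sum_it_if(z_i,k)<0$ for all $k\in K$. By convexity, $f(\sum_it_iz_i,k)<0$ for all $k\in K$, contrary to the assumption. □

## 4 Optimality conditions: convex case

In this section $G$ and $H$ are concave. Their continuity is not needed. The functions $z\mapsto\rho_\eta(G(z))$ are then convex, and so is the feasible set of (5). We use the constraint qualification of [7, Def. 3].

**Definition 1** The *uniform robust dominance condition* holds if $\max_{\eta\in[a,b]}\rho_\eta(G(\tilde z))<0$ for some $\tilde z\in Z_0$.

**Theorem 1** *Let $\hat z$ be an optimal solution of (5), and let the uniform robust dominance condition hold. Then there are $\hat S\in\partial\varphi(H(\hat z))$, $\hat\nu\in\mathcal M_+([a,b])$, measures $P_\eta\in\mathcal A_\eta(G(\hat z))$, and a jointly measurable selection $\lambda_\eta(\omega)\in D_\eta(G(\hat z),\omega)$, where $\eta\in[a,b]$ and $\omega\in\Omega$, such that $\hat z$ solves*

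$$\underset{z\in Z_0}{\text{minimize}}\ \left\{\int_\Omega H(z)\,d\hat S+\int_{[a,b]}\int_\Omega\lambda_\eta\,G(z)\,dP_\eta\ \hat\nu(d\eta)\right\} \tag{7}$$

*and*

$$\int_{[a,b]}\mathbb E_{P_\eta}[(\eta-G(\hat z))_+]\,\hat\nu(d\eta)=\int_{[a,b]}\mathbb E_{P_\eta}[(\eta-Y)_+]\,\hat\nu(d\eta). \tag{8}$$

*Conversely, if a feasible point $\hat z$ of (5) solves (7) and satisfies (8) for some such $\hat S$, $\hat\nu$, $P_\eta$ and $\lambda_\eta$, then it is an optimal solution of (5).*

Conditions (7) and (8) include the requirement that the inner integrals be $\hat\nu$-measurable in $\eta$. Our construction ensures this, because it gives densities $dP_\eta/dP_0$ which are jointly measurable in $(\eta,\omega)$ outside a $\hat\nu$-null set of values of $\eta$.

*Proof* Write $\hat X=G(\hat z)$ and $\hat V=H(\hat z)$. We first assume that $\hat z$ is optimal.

*Step 1: the measure $\hat\nu$.* This is the usual Lagrange multiplier argument. The function

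$$h(z)=\max_{S\in\partial\varphi(\hat V)}\langle S,H(z)-\hat V\rangle$$

is convex, because each $S$ is nonpositive. If $z$ is feasible and $t\in(0,1]$, then

$$\varphi(\hat V)\le\varphi\big(H(\hat z+t(z-\hat z))\big)\le\varphi\big(\hat V+t(H(z)-\hat V)\big),$$

and so $h(z)\ge0$ by (6). Consider the function

$$\alpha\,h(z)+\int_{[a,b]}\rho_\eta(G(z))\,\nu(d\eta),$$

where $(\alpha,\nu)$ ranges over the weakly\* compact convex set of pairs in $\mathbb R_+\times\mathcal M_+([a,b])$ with $\alpha+\nu([a,b])=1$. By (3), it is continuous in $(\alpha,\nu)$. For feasible $z$, it is nonnegative at $(1,0)$. For any other $z\in Z_0$, it is positive when $\nu$ is the unit mass at a violated constraint. Lemma 2 gives one pair $(\alpha,\nu)$ for which it is nonnegative on all of $Z_0$. Substituting $\tilde z$ shows that $\alpha>0$. With $\hat\nu=\nu/\alpha$ we obtain

$$h(z)+\int_{[a,b]}\rho_\eta(G(z))\,\hat\nu(d\eta)\ge0\qquad\forall\,z\in Z_0. \tag{9}$$

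*Step 2: the other multipliers.* By Lemma 1, the left side of (9) is the maximum of

$$\langle S,H(z)-\hat V\rangle+\ell(G(z);\pi,r)$$

over $(S,\pi,r)$ in the weakly\* compact convex set $\partial\varphi(\hat V)\times K_{\hat\nu}$. This expression is linear and continuous in $(S,\pi,r)$. It is convex in $z$, because $S\le0$ and $r\ge0$. Lemma 2 gives one triple $(\hat S,\pi,r)$ such that

$$\langle\hat S,H(z)-\hat V\rangle+\ell(G(z);\pi,r)\ge0\qquad\forall\,z\in Z_0. \tag{10}$$

We fix jointly measurable versions of $\pi$ and $r$ with $0\le r\le\pi<\infty$ everywhere.

*Step 3: the equality cases.* Put $z=\hat z$ in (10), and use (4) and the feasibility of $\hat z$. With $\mu=\hat\nu\otimes P_0$ we get

$$0\ \le\ \ell(\hat X;\pi,r)\ \le\ \int\pi\,\Psi_\eta(\hat X)\,d\mu\ \le\ \int_{[a,b]}\rho_\eta(\hat X)\,\hat\nu(d\eta)\ \le\ 0. \tag{11}$$

All four inequalities are therefore equalities.

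Equality in the third means, by (2), that $P_\eta:=\pi(\eta,\cdot)$ belongs to $\mathcal A_\eta(\hat X)$ for $\hat\nu$-almost all $\eta$. For the remaining $\eta$ we take any $P_\eta\in\mathcal A_\eta(\hat X)$, which affects no integral. The vanishing of the middle term of (11) is condition (8).

Equality in the second means that $r(\eta-\hat X)=\pi(\eta-\hat X)_+$ $\mu$-almost everywhere. Up to a $\mu$-null set, we thus have $r=\pi$ where $\hat X<\eta$, and $r=0$ where $\hat X>\eta$. Define

$$\lambda_\eta(\omega)=\begin{cases}-r(\eta,\omega)/\pi(\eta,\omega)&\text{if }\hat X(\omega)=\eta\text{ and }\pi(\eta,\omega)>0,\\ -\mathbb 1_{\{\hat X(\omega)<\eta\}}&\text{otherwise.}\end{cases}$$

This is a jointly measurable selection of $D_\eta(\hat X,\omega)$, and $r=-\lambda\pi$ $\mu$-almost everywhere. By Fubini's theorem, the left side of (10) differs from the objective of (7) by a constant. It is nonnegative on $Z_0$ and, by (11), zero at $\hat z$. Hence $\hat z$ solves (7).

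*The converse.* Let $z$ be feasible. The definition of $D_\eta$ gives, pointwise on $\Omega$,

$$\lambda_\eta\,(G(z)-\hat X)\le\Psi_\eta(G(z))-\Psi_\eta(\hat X).$$

Integrate with respect to $P_\eta$ and then $\hat\nu$. The first term on the right contributes at most zero, because $P_\eta\in\mathcal Q$ and $z$ is feasible. The second contributes zero, by (8). Thus the double integral in (7) is no larger at $z$ than at $\hat z$. Since $\hat z$ solves (7), we conclude that

$$0\le\langle\hat S,H(z)-\hat V\rangle\le\varphi(H(z))-\varphi(H(\hat z)).\qquad\square$$

## 5 Optimality conditions: nonconvex case

We now drop the concavity of $G$ and $H$, and assume instead that they are Fréchet differentiable at a feasible point $\hat z$. The assumptions on $\varphi$ and $Z_0$ are unchanged. The constraint qualification is that of [7, Def. 4].

**Definition 2** The *differential robust dominance condition* holds at $\hat z$ if there are $z_S\in Z_0$ and $\delta>0$ such that

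$$\langle Q,G'(\hat z)(z_S-\hat z)\rangle\le-\delta$$

whenever $\eta\in[a,b]$, $\rho_\eta(G(\hat z))=0$, and $Q\in\partial\rho_\eta(G(\hat z))$.

**Theorem 2** *Let $\hat z$ be a local minimum of (5) at which the differential robust dominance condition holds. Then there are $\hat S\in\partial\varphi(H(\hat z))$, $\hat\nu\in\mathcal M_+([a,b])$, measures $P_\eta\in\mathcal A_\eta(G(\hat z))$, and a jointly measurable selection $\lambda_\eta(\omega)\in D_\eta(G(\hat z),\omega)$ such that (8) holds and $\hat z$ solves*

$$\underset{z\in Z_0}{\text{minimize}}\ \left\{\int_\Omega H'(\hat z)z\,d\hat S+\int_{[a,b]}\int_\Omega\lambda_\eta\,G'(\hat z)z\,dP_\eta\ \hat\nu(d\eta)\right\}. \tag{12}$$

*Proof* We use the standard linearization argument. Write $\hat X=G(\hat z)$, $\hat V=H(\hat z)$, and

$$\bar G(z)=\hat X+G'(\hat z)(z-\hat z),\qquad\bar H(z)=\hat V+H'(\hat z)(z-\hat z).$$

With $\bar G,\bar H$ in place of $G,H$, problem (7) differs from (12) by a constant, and (8) is unchanged. It suffices, therefore, to verify the assumptions of Theorem 1 for the linearized problem. Let $g(X)=\max_{\eta\in[a,b]}\rho_\eta(X)$. This functional is convex and Lipschitz, and $g(\hat X)\le0$.

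Put $d=G'(\hat z)(z_S-\hat z)$ and consider the sets

$$U_t=\{\eta\in[a,b]:\ \rho_\eta(\hat X+td)<0\},\qquad t\in(0,1].$$

They are open in $[a,b]$ by (3). They grow as $t$ decreases, because $\rho_\eta$ is convex and $\rho_\eta(\hat X)\le0$. Every $\eta$ belongs to one of them: this follows from continuity if $\rho_\eta(\hat X)<0$, and from (6) and Definition 2 if $\rho_\eta(\hat X)=0$. By compactness, $U_t=[a,b]$ for some $t$. The point $\tilde z=\hat z+t(z_S-\hat z)$ then satisfies $g(\bar G(\tilde z))<0$, which is the uniform robust dominance condition.

Suppose that $\hat z$ is not optimal for the linearized problem. Moving a better feasible point slightly towards $\tilde z$, we find $z\in Z_0$ and $c>0$ with

$$g(\bar G(z))\le-c,\qquad\varphi(\bar H(z))\le\varphi(\hat V)-c.$$

Let $z_t=\hat z+t(z-\hat z)$. As $t\downarrow0$, we have $G(z_t)=\bar G(z_t)+o(t)$ and $H(z_t)=\bar H(z_t)+o(t)$ in $\mathcal L_p$. Since $g$ and $\varphi$ are convex and locally Lipschitz,

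$$g(G(z_t))\le-ct+o(t),\qquad\varphi(H(z_t))\le\varphi(\hat V)-ct+o(t).$$

For all small $t>0$, the point $z_t$ is thus feasible for (5) and better than $\hat z$. This contradicts the local minimality of $\hat z$. □

If $G(\hat z)$ has a continuous distribution under $P_0$, then $P_\eta[G(\hat z)=\eta]=0$ for every $\eta$. We may then take $\lambda_\eta=-\mathbb 1_{\{G(\hat z)\le\eta\}}$ in (7) and (12), which gives Corollaries 1 and 2 of [7].
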